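\documentclass[preprint,amsmath,amssymb]{revtex4}

\begin{document}

\title{Hierarchical clustering and collective phase slips\\ of integrate-and-fire oscillators under weak common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how identical, uncoupled leaky integrate-and-fire oscillators arrange themselves when common white noise is accompanied by a little independent noise. We take the weak-noise limit first, and then send to zero a parameter $\varepsilon$ proportional to the ratio of the independent to the common noise intensity. The steady phases then form a random binary hierarchy on logarithmic scales. For $0<a<1$, the probability that $n$ given oscillators lie within $\varepsilon^{1-a}$ of one another tends to $a^{\gamma_n}$. The exponents obey an explicit recursion, and equal $1$, $3/2$ and $(1+\sqrt7)/2$ for $n=2,3,4$. In the same limit the phase slips are collective and form a compound Poisson process, whose rate is $\gamma_n$ times that of a pair. We prove that $\gamma_n\sim(3/\pi^2)(\log\log n)^2$.
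\end{abstract}

\maketitle

Oscillators that never interact can keep time together if they receive the same noise \cite{pikovsky}. A familiar example is a cortical neuron, which repeats its spike times when a fluctuating current is replayed \cite{mainen}. Teramae and Tanaka \cite{tt} showed by phase reduction that the synchronized state has a non-positive Lyapunov exponent under weak noise, provided the phase sensitivity is twice differentiable. They also examined two imperfections, and observed intermittent phase slips with each. One is independent noise acting on the individual oscillators. The other is a jump in the sensitivity, such as the reset of a leaky integrate-and-fire neuron produces.

Their analysis follows two oscillators, as do the later theories of the steady phase difference \cite{nakao} and of spike count correlations \cite{barreiro}. Once synchrony is imperfect, however, a pair no longer describes the population. It cannot tell whether the oscillators form one cloud or many clusters, or whether a slip removes one oscillator or half of them. Here we answer these questions when both imperfections are present, in the limit of weak noise followed by that of a vanishing independent part. We obtain the joint law of any fixed number of phases on logarithmic scales, and the law of their slips. Both are governed by one family of rates with no free parameter.

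Consider $n$ oscillators
\begin{equation}
 dv_i=(I-v_i)\,dt+\sqrt{2D}\,dW+\sqrt{2d}\,dW_i,\qquad I>1,
 \label{lif}
\end{equation}
where $W,W_1,\dots,W_n$ are independent Brownian motions, $D,d>0$, and $v_i$ is reset to $0$ on reaching $1$. The unperturbed period is $T=\log[I/(I-1)]$. Put $\theta(v)=T^{-1}\log[I/(I-v)]$, and let the phase $\phi_i$, in cycles, be the spike count plus $\theta(v_i)$. It is continuous through the resets and satisfies
\[
 d\phi_i=\bigl[T^{-1}+(D+d)\theta''(v_i)\bigr]dt
 +\theta'(v_i)\bigl(\sqrt{2D}\,dW+\sqrt{2d}\,dW_i\bigr).
\]
The sensitivity $Z$ is the periodic function equal to $e^{T\phi}/(TI)$ on $[0,1)$. Its jump has size $b=1/[TI(I-1)]$.

The limit $D\to0$ at fixed $d/D$ is obtained by averaging, as in \cite{nakao}. Since $\theta'$ and $\theta''$ are bounded, the processes $\phi_i-t/T$ are tight in the slow time $b^2Dt$. Within one period, each phase therefore advances uniformly up to $o(1)$. We have $\theta'(v_i)=Z(\phi_i)$ and $\theta''(v_i)=TZ(\phi_i)^2$ unless $v_i<0$, that is, unless $\phi_i$ has fallen back below an integer it has reached. A process with drift at least $1/T$ and variance rate $O(D)$ lags behind its running maximum by $O(D)$ on time average, by It\^o's formula for the squared lag. So this exception occupies a vanishing fraction of time. As $Z$ is piecewise continuous, the drifts and covariances may be replaced, period by period, by their averages over a common shift of the phases. The averaged drifts are equal and cancel in differences.

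From now on $t$ denotes the slow time. The phase differences thus converge in law to those of a driftless diffusion $X=(x_1,\dots,x_n)$ with
\begin{equation}
 d\langle x_i,x_j\rangle=\bigl[G(x_i-x_j)+\varepsilon\delta_{ij}\bigr]dt,
 \qquad \varepsilon=G(0)\,d/D,
 \label{avg}
\end{equation}
where $G$ has period one and
\[
 G(x)=\frac{2}{b^2}\int_0^1Z(y)Z(y+x)\,dy
 =\frac{\cosh T(x-\frac12)}{T\sinh (T/2)},\qquad 0\le x\le1 .
\]
Here we use that the martingale problem (\ref{avg}) is uniformly elliptic with continuous coefficients, hence well posed \cite{sv}. Its differences modulo one have a unique steady law. Starting the argument in a steady state of Eq.~(\ref{lif}) shows that the steady phase differences converge to this law.

We shall use only the following properties of $G$. It is even, periodic, positive definite and Lipschitz. The function $K=G(0)-G$ is positive off the integers, and is $C^1$ on some interval $[0,\delta]$ with
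\begin{equation}
 K'(0+)=1.
 \label{kink}
\end{equation}
After normalization, these hold for the autocorrelation of every piecewise $C^1$ sensitivity that has a jump and has least period one.

Let $y_{ij}\in(-\frac12,\frac12]$ represent $x_i-x_j$ modulo one. We measure distances by their \emph{scale},
\[
 s(r)=\frac{\log(1+r/\varepsilon)}{L},\qquad L=\log(1+1/\varepsilon),
\]
so that scale $a\in(0,1)$ means a distance of about $\varepsilon^{1-a}$. Write $s_{ij}=s(|y_{ij}|)$ and $z_{ij}=s_{ij}\,{\rm sgn}\,y_{ij}\in\mathbb R/2\mathbb Z$. For a set $B$ of oscillators, put $s_B=\max_{i,j\in B}s_{ij}$.

Our results are expressed by numbers $q^{(m)}_k$, $0<k<m$, and their sums $\gamma_m=\sum_kq^{(m)}_k$. Set $\gamma_0=\gamma_1=0$ and $q^{(2)}_1=1$. For $m\ge3$ they are the positive solution of
\begin{equation}
 \Bigl(\gamma_m-1+\frac{\gamma_k+\gamma_{m-k}}2\Bigr)q^{(m)}_k
 =\sum_{k<j<m}q^{(m)}_jq^{(j)}_k+\sum_{0<j<k}q^{(m)}_jq^{(m-j)}_{k-j}.
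 \label{rec}
\end{equation}
Given the lower levels, this is an eigenvalue problem with positive off-diagonal entries, so the solution exists and is unique by the Perron--Frobenius theorem. For instance $q^{(3)}_1=q^{(3)}_2=3/4$. The next level reads $(\gamma_4-1)q^{(4)}_1=q^{(4)}_2$ and $\gamma_4q^{(4)}_2=\frac32q^{(4)}_1$. One finds
\[
 \gamma_2=1,\qquad\gamma_3=\frac32,\qquad
 \gamma_4=\frac{1+\sqrt7}{2},\qquad\gamma_5=\frac{5(\sqrt7-1)}4 .
\]
Put $r_{k,m-k}=q^{(m)}_k/\binom mk$. We prove three statements. The first two concern Eq.~(\ref{avg}), with any $G$ as above and $n$ fixed.

(A) \emph{As $\varepsilon\to0$, the steady law of $(z_{ij})$ converges to that of the following hierarchy. Start with the single block $\{1,\dots,n\}$. Independently for each block $B$ and each nonempty proper subset $S$, let $B$ split into $S$ behind and $B\setminus S$ ahead at rate $r_{|S|,|B\setminus S|}$. If $i$ and $j$ separate at time $u$, then $s_{ij}=e^{-u}$, and their order gives the sign of $z_{ij}$. In particular,}
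\begin{equation}
 {\rm Prob}\Bigl(\max_{i,j}|y_{ij}|\le\varepsilon^{1-a}\Bigr)\to a^{\gamma_n},
 \qquad 0<a<1.
 \label{main}
\end{equation}

(B) \emph{Let $X(0)=0$. As $\varepsilon\to0$, the differences of the coordinates of $X(Lt)$ converge, in finite-dimensional distributions, to an integer-valued compound Poisson process. Each nonempty proper subset $S$ falls one cycle behind the others at rate $r_{|S|,n-|S|}$. The total rate is $\gamma_n$, which is $b^2D\gamma_n/L$ in the time units of Eq.~(\ref{lif}).}

(C) \emph{There is a symmetric measure $\nu$ on $(0,1)$ with $r_{k,l}=\int x^k(1-x)^l\nu(dx)$. As $n\to\infty$,}
\begin{equation}
 \gamma_n\sim\nu\bigl([1/n,1-1/n]\bigr)\sim\frac{3}{\pi^2}(\log\log n)^2 .
 \label{growth}
\end{equation}

Thus $\nu(dx)$ is the rate of slips in which each oscillator falls behind independently with probability $x$. The proof of (A) compares the population at a typical time with the population at a moment when two oscillators meet. Each of these laws determines the other, and Eq.~(\ref{rec}) is their compatibility condition.

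We begin by defining the two laws. The hyperplanes $x_i-x_j\in\mathbb Z$, called walls, divide $\mathbb R^n$ into cells. Let $\ell^{ij}$ be the local time of $x_i-x_j$ on $\mathbb Z$, normalized so that $d|y_{ij}|={\rm sgn}(y_{ij})dy_{ij}+d\ell^{ij}$ near a wall. For fixed $\varepsilon$, $X$ has a continuous transition density with Gaussian bounds \cite{friedman}. Hence intersections of walls carry no local time, and mollification gives the usual It\^o--Tanaka rule. Namely, let $F$ be continuous, and smooth up to the boundary of each cell. Then the drift of $F(X)$ consists of the It\^o term and the terms $J\,d\ell^{ij}$, where $J$ is the coefficient of $|y_{ij}|$ in $F$ at the wall.

Choose any initial laws and any times $t_\varepsilon\to\infty$. On the compact space of arrays $z$, define
\[
 P_\varepsilon[f]=\frac1{t_\varepsilon}E\int_0^{t_\varepsilon}f\,dt,\qquad
 Q^{ij}_\varepsilon[f]=\frac L{t_\varepsilon}E\int_0^{t_\varepsilon}f\,d\ell^{ij}.
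\]
For a steady start, $P_\varepsilon$ is the steady law. Given a bounded even function $f(y_{ij})$, let $F$ be even and periodic with $F'(y)=\int_y^{1/2}f/(K+\varepsilon)$ on $(0,\frac12]$. By Eq.~(\ref{kink}), the oscillation of $F$ is bounded uniformly in $\varepsilon$. The generator of $x_i-x_j$ is $(K+\varepsilon)\partial^2$, so
\[
 E\int_0^{t_\varepsilon}f\,dt=F'(0+)\,E\ell^{ij}(t_\varepsilon)+O(\|f\|_\infty).
\]
For $f=1\{s_{ij}\le a\}$, $0<a\le1$, we have $F'(0+)=aL+o(L)$. Thus the mass of $Q^{ij}_\varepsilon$ tends to one, and along a subsequence the measures converge to probability laws $P$ and $Q^{ij}$. Under $P$ each $s_{ij}$ is uniform on $[0,1]$. Since $s(2r)-s(r)=O(1/L)$, all the limits satisfy the ultrametric inequality $s_{ik}\le\max(s_{ij},s_{jk})$.

We next relate $P$ to the $Q^{ij}$. Let $c$ be a function on the subsets of $B$ which vanishes on $\emptyset$ and $B$ and is positive otherwise. When the points of $B$ lie in a short arc, let $S_k$ be the $k$ hindmost of them and $\Delta_k$ the gap in front of $S_k$. Put
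\[
 H=H_c=\sum_kc(S_k)\Delta_k .
\]
This function is continuous and is linear in each cell. On a wall where $i,j\in B$ meet, with the set $S\subset B$ behind them, its coefficient $J$ is
\[
 J_{ij}c=\tfrac12\bigl[c(S\cup\{i\})+c(S\cup\{j\})-c(S)-c(S\cup\{i,j\})\bigr].
\]
By Eq.~(\ref{kink}), different gaps are uncorrelated to leading order. As $H\to0$,
\begin{equation}
 \frac{d\langle H\rangle}{dt}=2\sum_kc(S_k)^2\Delta_k+o(H)+O(\varepsilon).
 \label{qv}
\end{equation}

For $0<\sigma<1$, let ${\cal F}_\sigma$ be generated by the variables $z_{kl}1\{s_{kl}>\sigma\}$. It records the arrangement of the whole population above scale $\sigma$. Let $g=\prod g_{kl}(z_{kl})$, where each factor is smooth, constant on $[-\sigma,\sigma]$, and constant near $1$. Let $f$ be $C^1$ with support in $[0,\sigma']$, where $0<\sigma'<\sigma$. We apply the It\^o--Tanaka rule to
\[
 F=g\,\chi(H),\qquad\chi(h)=-\int_h^\infty f(s(r))\,dr,
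\]
extended by zero where $B$ is not in a short arc.

Since $F=O(\varepsilon^{1-\sigma'})$, its initial and final values are $o(1/L)$. The derivatives of $g_{kl}$ with respect to $y_{kl}$ vanish unless $|y_{kl}|\gtrsim\varepsilon^{1-\sigma}$. There the first two are $O(|y_{kl}|^{-1})$ and $O(|y_{kl}|^{-2})$, while $y_{kl}$ has variance rate $O(|y_{kl}|)$. By the Cauchy--Schwarz inequality, all terms containing a derivative of $g$ are $O(\varepsilon^{(\sigma-\sigma')/2})=o(1/L)$. Finally, $\chi'=f(s(H))$ and $\chi''=f'(s(H))/[L(H+\varepsilon)]$. Multiplying by $L$ gives
\begin{equation}
 P_\varepsilon\Bigl[g\,f'(s(H))\,\frac{\sum_kc(S_k)^2\Delta_k}{\sum_kc(S_k)\Delta_k}\Bigr]
 +\sum_{\{i,j\}\subset B}Q^{ij}_\varepsilon\bigl[g\,f(s(H))\,J_{ij}c\bigr]\to0 .
 \label{pre}
\end{equation}
The $O(\varepsilon)$ term of Eq.~(\ref{qv}) drops out because $s_B>0$ almost surely under $P$. Note also that $s(H)=s_B+O(1/L)$.

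Let $S_B$ be the set behind the widest gap of $B$. To pass to the limit in Eq.~(\ref{pre}) we need two conditions. The ratio must be asymptotic to $c(S_B)$, with $c(S_B)$ a $P$-almost everywhere continuous function of $z$. Also, $J_{ij}c$ must be a $Q^{ij}$-almost everywhere continuous function of $z$. When they hold, since $f'$ is arbitrary, we obtain for $0<a<\sigma$
\begin{equation}
 P\bigl[g\,c(S_B);\,s_B\in da\bigr]=\Lambda_c(a)\,da,\qquad
 \Lambda_c(a)=\sum_{\{i,j\}\subset B}Q^{ij}\bigl[g\,J_{ij}c;\,s_B\le a\bigr].
 \label{bal}
\end{equation}
The monotone class theorem extends this to all bounded ${\cal F}_\sigma$-measurable $g$. Both conditions are automatic for a pair. They are also automatic for a triple with $c=1$ on the nonempty proper subsets, where the ratio is $1$ and $J_{ij}c=\frac12$. We now use these two cases to verify them in general.

For a pair, Eq.~(\ref{bal}) says that the two orders are equally likely and that
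\begin{equation}
 P[g;\,s_{ij}\le a]=a\,Q^{ij}[g],\qquad a\le\sigma .
 \label{pair}
\end{equation}
Hence a $P$-null event in any ${\cal F}_\sigma$ is also $Q^{ij}$-null. Moreover $Q^{ij}(s_B\le a)=P(s_B\le a)/a$ whenever $i,j\in B$. For a triple $B$, Eq.~(\ref{bal}) then gives $U'=3U/(2a)$ for $U(a)=P(s_B\le a)$. Therefore
\begin{equation}
 P(s_B\le a)=a^{3/2},\qquad Q^{ij}(s_B\le a)=a^{1/2}.
 \label{triple}
\end{equation}
By Eqs.~(\ref{pair}) and (\ref{triple}), $P(a<s_{ij}\le a',\ s_B\le a')=(a'-a)\sqrt{a'}$. Summing over a fine partition of $[0,1]$ yields $P(s_{ij}=s_B)\le2/3$. But at least two of the three sides of an ultrametric triangle equal $s_B$. So exactly two do, almost surely.

It follows that in every set $B$ just one gap has scale $s_B$, for two such gaps would produce an equilateral triangle. This holds under $P$, and on $\{s_B>0\}$ under every $Q^{ij}$. It gives the first condition. For $k\ne i,j$, Eq.~(\ref{triple}) shows that $0<s_{ik}<1$ almost surely under $Q^{ij}$. The set behind the pair can therefore be read continuously from $z$, which is the second condition. Thus Eq.~(\ref{bal}) holds for every $B$, and by linearity for every $c$ that vanishes on $\emptyset$ and $B$.

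We now solve Eq.~(\ref{bal}). We claim, by induction on $m=|B|$, that $r_{k,m-k}=r_{m-k,k}$ and that for all $\sigma$ and $g$
\begin{equation}
 P[g;\,S_B=S,\ s_B\in da]=r_{|S|,m-|S|}\,P[g;\,s_B\le a]\,\frac{da}a,
 \qquad 0<a<\sigma .
 \label{rate}
\end{equation}
The case $m=2$ has been shown. Whenever the claim holds, Eq.~(\ref{bal}) gives
\begin{equation}
 \Lambda_c(a)=\frac{P[g;\,s_B\le a]}{a}
 \sum_{\emptyset\ne S\subsetneq B}r_{|S|,m-|S|}
 \Bigl[c(S)-\frac{c(\emptyset)+c(B)}2\Bigr].
 \label{contact}
\end{equation}
This is valid for an arbitrary set function $c$, because both sides vanish when $c$ is an affine function of $|S|$. It is valid for every $a\in(0,\sigma]$, because none of our laws gives $s_B$ an atom at a positive scale.

Let $m\ge3$ and $g\ge0$. Denote the left side of Eq.~(\ref{rate}) by $p_S(a)\,da$, so that $\Lambda_c=\sum_Sp_S\,c(S)$ when $c(\emptyset)=c(B)=0$. For $0<a<a'<\sigma$, consider the event
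\[
 E_S=\{S_B=S,\ \max(s_S,s_{B\setminus S})\le a<s_B\le a'\}\in{\cal F}_a .
\]
On $E_S$, a meeting pair lies inside $S$ or inside $B\setminus S$. In the first case $J_{ij}c$ is computed from the restriction of $c$ to subsets of $S$. In the second it is computed from the function $c(S\cup\,\cdot\,)$ on subsets of $B\setminus S$. Apply Eq.~(\ref{contact}) to these two smaller sets, with $\sigma$ replaced by $a$ and $g$ by $g1_{E_S}$. The result is
\[
 \sum_{\{i,j\}\subset B}Q^{ij}[g\,J_{ij}c;\,E_S]=\frac{P[g;\,E_S]}{a}\,(Mc)(S),
\]
where
\[
 (Mc)(S)=\sum_{\emptyset\ne S'\subsetneq S}r_{|S'|,|S\setminus S'|}
 \bigl[c(S')-\tfrac12c(S)\bigr]
 +\sum_{S\subsetneq S'\subsetneq B}r_{|S'\setminus S|,|B\setminus S'|}
 \bigl[c(S')-\tfrac12c(S)\bigr].
\]
Cut a compact interval of $(0,\sigma)$ into pieces $(a,a']$, and sum over the pieces and over $S$. Because only one gap has scale $s_B$, the events $E_S$ exhaust the event that $s_B$ lies in the interval as the mesh tends to zero. We obtain, for the row vector $p=(p_S)$,
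\begin{equation}
 a\,\frac{dp}{da}=pM,\qquad 0<a<\sigma .
 \label{ode}
\end{equation}

Positivity selects one mode of this equation. The off-diagonal entries of $M$ are nonnegative, and are positive between any two nested sets. So $M$ is irreducible for $m\ge3$. Let $\lambda$ be its Perron--Frobenius eigenvalue, with positive left and right eigenvectors $\pi$ and $w$, where $\pi w=1$. Then $a^{-\lambda}p(a)w$ is constant. Since $p\ge0$, the vector $a^{-\lambda}p(a)$ is bounded. In the identity
\[
 a^{-\lambda}p(a)=a_0^{-\lambda}p(a_0)\,e^{(M-\lambda)\log(a/a_0)},
\]
the exponential tends to $w\pi$ as $a_0\to0$. Hence $p(a)$ is a constant multiple of $a^\lambda\pi$. Integrability of $p$ for $g=1$ forces $\lambda>-1$. This proves Eq.~(\ref{rate}), with rates given by the multiple of $\pi$ whose sum is $\lambda+1$. The matrix $M$ commutes with permutations and with complementation, so these rates depend only on $|S|$ and are symmetric. Summing $\pi M=\lambda\pi$ over the sets of size $k$ gives Eq.~(\ref{rec}) with $\gamma_m=\lambda+1$. The induction is complete.

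It remains to show that two different blocks never split at the same scale. Repeat the derivation of Eq.~(\ref{bal}) with $H=|y_{12}|+|y_{34}|$, and with $g$ vanishing for $s_{13}\le\sigma$ and near $s_{13}=1$. The two intervals are then disjoint and lie in an arc of length $o(1)$. As $K$ is $C^1$ on $[0,\delta]$, their cross variation rate is $o(H)$. Using Eq.~(\ref{pair}), we find that $V(a)=P[g;\,\max(s_{12},s_{34})\le a]$ obeys $V'=2V/a$. Now take for $g$ the indicator of $\{\max(s_{12},s_{34})\le\sigma<s_{13}<1\}$. Inclusion and exclusion give
\[
 P\bigl(s_{12},s_{34}\in(a,\sigma],\ s_{13}>\sigma\bigr)=P[g]\,(1-a/\sigma)^2 .
\]
Summing over fine partitions of compact subintervals of $(0,1)$ shows that $P(s_{12}=s_{34}<s_{13})=0$.

Consider the ordered partition into the classes of the relation $s_{ij}<e^{-u}$. It has one block at $u=0$. By Eq.~(\ref{rate}), each block splits with the intensities in (A), whatever has happened at larger scales, and we have seen that blocks split one at a time. The partition therefore solves the martingale problem of the finite Markov chain in (A). All subsequential limits $P$ coincide, and (A) is proved.

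We turn to the slips. Fix $\xi\in\mathbb R^n$ with $\sum_k\xi_k=0$, and put
\[
 \Phi(x)=\int_0^1\exp\Bigl({\rm i}\sum_k\xi_k\lfloor x_k+\vartheta\rfloor\Bigr)d\vartheta,
 \qquad c(S)=\exp\Bigl(-{\rm i}\sum_{k\in S}\xi_k\Bigr)-1 .
\]
The function $\Phi$ is bounded and Lipschitz, and it is affine in each cell. Its drift thus comes only from the walls. Let $R=\max|y_{kl}|$. If $R<1/4$, there is an integer vector $h$ such that the coordinates of $x-h$ lie in an interval of length $R$, and then $\Phi=e^{{\rm i}\xi\cdot h}(1+H_c)$. Consequently $\Phi(x)=e^{{\rm i}\xi\cdot x}+O(R)$ everywhere. Up to a martingale,
\begin{equation}
 d\Phi=\Phi\,dA+O(R)\,d\ell,\qquad
 dA=1\{R<\tfrac14\}\sum_{i<j}J_{ij}c\,d\ell^{ij},\qquad \ell=\sum_{i<j}\ell^{ij}.
 \label{slip}
\end{equation}

The preceding analysis allowed arbitrary initial laws. We use it with $t_\varepsilon=\sqrt L$. Equation (\ref{contact}), with $g=1$ and $a\to1$, shows that uniformly in the starting point
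\[
 \sqrt L\,EA(t_\varepsilon)\to\Psi=\sum_Sr_{|S|,n-|S|}\,c(S).
\]
Likewise $\sqrt L\,E\ell(t_\varepsilon)$ is bounded. Also $\sqrt L\,E\int_0^{t_\varepsilon}R\,d\ell\to0$, because all scales are less than one under each $Q^{ij}$. The Markov property gives $E\ell(t_\varepsilon)^k\le k!\,(C/\sqrt L)^k$; here and below $C$ denotes a constant. Divide $[0,Lt]$ into $O(\sqrt L)$ windows of length $t_\varepsilon$. The moment bound shows that every exponential moment of $\ell(Lt)$ stays bounded as $\varepsilon\to0$. It also shows that the increments of $A$, centered by their conditional means, have total variance $O(L^{-1/2})$. Hence $A(Lt)\to\Psi t$ and $\int_0^{Lt}R\,d\ell\to0$ in probability. Applying Eq.~(\ref{slip}) to $\Phi e^{-A}$, we conclude that
\begin{equation}
 E_x\Phi(X(Lt))=e^{\Psi t}\,\Phi(x)+o(1)
 \label{semi}
\end{equation}
uniformly in $x$.

Each $|y_{ij}|$ is a one-dimensional diffusion. When started at zero it is stochastically below its steady law, by coupling at the first meeting. Thus $R\to0$ in probability at each time $Lt$, and $\Phi$ may be replaced there by $e^{{\rm i}\xi\cdot x}$. Equation (\ref{semi}) and the Markov property now give convergence of the joint characteristic functions at finitely many times. Since $\Psi$ is the characteristic exponent of the process in (B), that statement follows.

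Finally we study large populations. Deleting an oscillator from Eq.~(\ref{avg}) leaves a system of the same form, so (B) implies
\[
 r_{k,l}=r_{k+1,l}+r_{k,l+1},\qquad \gamma_n-\gamma_{n-1}=2r_{1,n-1}.
\]
Summing Eq.~(\ref{rec}) over $k$ and using the symmetry gives $\gamma_n(\gamma_n-1)=\sum_jq^{(n)}_j\gamma_j$, that is,
\begin{equation}
 \gamma_n=\sum_{j=1}^{n-1}q^{(n)}_j(\gamma_n-\gamma_j).
 \label{sum}
\end{equation}
All terms are positive, and the term $j=1$ shows that $n\,r_{1,n-1}\le1$. By Hausdorff's moment theorem, $r_{k,l}=\int x^{k-1}(1-x)^{l-1}\nu_0(dx)$ for a finite symmetric measure $\nu_0$ on $[0,1]$. Since $r_{1,n-1}\to0$, it has no atoms at the endpoints, and $\nu=\nu_0/[x(1-x)]$ is the measure in (C).

Let $N$ be the image of $\nu$ under $x\mapsto-\log\min(x,1-x)$, and put $\Gamma(u)=N[0,u]$. The bound $n\,r_{1,n-1}\le1$, with $n$ near $e^u$, gives $N[u,u+1]\le C$. Therefore
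\[
 \gamma_n=\int[1-x^n-(1-x)^n]\,\nu(dx)=\Gamma(\log n)+O(1).
\]
Moreover $\Gamma$ is unbounded. Otherwise $\nu$ would be finite, and the right side of Eq.~(\ref{sum}) would tend to zero by dominated convergence.

To use Eq.~(\ref{sum}), we read its right side as a $\nu$-integral of an expectation over a binomial variable $j$ with parameters $n$ and $x$. Since $\gamma_k-\gamma_{k-1}\le2/k$,
\[
 E(\gamma_n-\gamma_j)\le2\sum_{k=1}^n\frac{(1-x)^k}k\le-2\log x .
\]
The range $x\ge\frac12$ thus contributes $O(1)$. For the rest, let $S$ and $S'$ be independent random sets containing each positive integer independently with probabilities $e^{-\alpha}$ and $e^{-\beta}$, both at most $\frac12$. Say that $S$ \emph{cuts} a set if it contains some but not all of its elements. For a set of size $j$, the probability that $S'$ cuts it has $N(d\beta)$-integral $\gamma_j$. Let $n_1$ be the first $n$ such that both $S$ and $S'$ cut $\{1,\dots,n\}$. Let $n_2$ be the first $n\ge n_1$ such that $S'$ cuts $S\cap\{1,\dots,n\}$. Equation (\ref{sum}) becomes
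\begin{equation}
 \iint{\rm Prob}(\log n_1\le u<\log n_2)\,N(d\alpha)N(d\beta)=2\Gamma(u)+O(1).
 \label{cut}
\end{equation}
Both $n_1$ and $n_2$ are maxima of at most six geometric variables. The smallest success probabilities are $e^{-\alpha\vee\beta}$ and $e^{-\alpha-\beta}$, where $\vee$ and $\wedge$ denote maximum and minimum. So $\log n_1-\alpha\vee\beta$ and $\log n_2-\alpha-\beta$ exceed $y$ in modulus with probability at most $Ce^{-y}$.

For large $u$, the probability in Eq.~(\ref{cut}) is bounded below on $\alpha,\beta\in[2u/3,u]$. This gives
\begin{equation}
 N[2u/3,u]^2\le C\,\Gamma(u).
 \label{crude}
\end{equation}
Hence $\Gamma(u)=O(\log^2u)$, and $\Gamma(tu)/\Gamma(u)\to1$ for each $t>0$. Define $\mu_U(\cdot)=N(U\,\cdot)/\sqrt{\Gamma(U)}$. By Eq.~(\ref{crude}) these measures have vague limit points $\mu$ on $(0,\infty)$ as $U\to\infty$. Each gives mass at most a fixed $C_0$ to every interval $(t,2t)$.

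Let $f'$ be continuous with compact support in $[0,\infty)$, and integrate Eq.~(\ref{cut}) against $f'(u/U)\,du/U$. Replace $\log n_1$ and $\log n_2$ by $\alpha\vee\beta$ and $\alpha+\beta$. The error in the integrand is $O(1/U)$ for $\alpha\vee\beta\le CU$, and $O(e^{-(\alpha\vee\beta)/2})$ beyond. Its total is $O(1+\Gamma(U)^2/U)=o(\Gamma(U))$. Dividing by $\Gamma(U)$, we get
\begin{equation}
 \iint\bigl[f(\alpha+\beta)-f(\alpha\vee\beta)\bigr]\mu(d\alpha)\mu(d\beta)
 =2\int_0^\infty f'(t)\,dt .
 \label{weak}
\end{equation}
No mass is lost at zero, because the integrand is $O(\alpha\wedge\beta)$ and dyadic intervals have bounded mass. Equivalently,
\begin{equation}
 (\mu\otimes\mu)(D_t)=2\quad\mbox{for almost every }t>0,\qquad
 D_t=\{\alpha\vee\beta\le t<\alpha+\beta\}.
 \label{lim}
\end{equation}
Since $-\int_0^1\alpha^{-1}\log(1-\alpha)\,d\alpha=\pi^2/6$, one solution is $\kappa\,d\alpha/\alpha$ with $\kappa=\sqrt{12}/\pi$.

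We show that it is the only solution obeying the bound $C_0$. By Eq.~(\ref{weak}), the class of these solutions is vaguely compact. It is invariant under dilations and does not contain zero. So each solution has infinite mass near zero, for otherwise its dilations would converge to zero. It then has no atoms, since an atom at $\beta$ would give $(\mu\otimes\mu)(D_t)\ge\mu\{\beta\}\,\mu(t-\beta,\beta]\to\infty$ as $t\downarrow\beta$. Therefore
\[
 Y(t)=\int_0^t\alpha\,\mu(d\alpha)
\]
is continuous in $t$, and $Y(1)$ is a continuous function on the class.

Integrating Eq.~(\ref{lim}) over $(0,t)$ gives
\[
 \iint_{\alpha\vee\beta\le t}(\alpha\wedge\beta)\,d\mu\,d\mu
 -\iint_{D_t}(\alpha+\beta-t)\,d\mu\,d\mu=2t .
\]
For almost every $t$, the term $t\,(\mu\otimes\mu)(D_t)$ cancels the right side. By symmetry in $\alpha$ and $\beta$, what remains is
\[
 \int_0^t[Y(t)-Y(t-\alpha)]\,\mu(d\alpha)=\int_0^tY(\alpha)\,\mu(d\alpha).
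\]
Letting such $t$ tend to $1$ and using Fatou's lemma, we obtain
\begin{equation}
 \int_0^1\bigl[Y(1)-Y(\alpha)-Y(1-\alpha)\bigr]\mu(d\alpha)\le0 .
 \label{max}
\end{equation}

Choose a solution for which $Y(1)$ takes its largest value $\kappa_*>0$. By dilation invariance, every solution satisfies $Y(t)\le\kappa_*t$. For the chosen one, the integrand in Eq.~(\ref{max}) is therefore nonnegative. So $Y(\alpha)=\kappa_*\alpha$ on the support of $\mu$ in $(0,1)$, as well as at $0$ and $1$. As $Y$ is constant across any gap of the support, there are no gaps. Thus $\mu=\kappa_*d\alpha/\alpha$ on $(0,1)$, and Eq.~(\ref{lim}) gives $\kappa_*=\kappa$.

For an arbitrary solution we now know that $Y(t)\le\kappa t$. Integrating Eq.~(\ref{lim}) against $e^{-t}$ gives
\[
 \iint\frac{e^{-\alpha\vee\beta}}{\alpha\vee\beta}\,
 \frac{1-e^{-\alpha\wedge\beta}}{\alpha\wedge\beta}\,dY(\alpha)\,dY(\beta)=2 .
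\]
The kernel decreases strictly to zero in each variable. By integration by parts, replacing first $dY(\alpha)$ by $\kappa\,d\alpha$ and then $dY(\beta)$ by $\kappa\,d\beta$ increases the integral, strictly unless $Y(t)\equiv\kappa t$. But the resulting integral is also $2$. This proves uniqueness.

Consequently $\mu_U(1,e]\to\kappa$, which means that $\sqrt{\Gamma(eU)}-\sqrt{\Gamma(U)}\to\kappa/2$. Hence
\[
 \Gamma(u)\sim\frac{\kappa^2}4\log^2u=\frac3{\pi^2}\log^2u .
\]
Since $\Gamma(\log n)=\nu([1/n,1-1/n])$, this is Eq.~(\ref{growth}), and (C) is proved.

These results have close relatives in the theory of random transport. Equation (\ref{avg}) is the $n$-point motion of a Harris flow \cite{harris}, or one-dimensional Kraichnan flow, with added molecular diffusion. Gaw\c{e}dzki and Horvai \cite{gh} found that pairs of particles in Kraichnan flows can become sticky in suitable limits. Howitt and Warren \cite{hw} described sticky $n$-particle systems by splitting rates. The consistency relation for $r_{k,l}$, its representation by a measure, and the use of test functions that are linear in each cell come from their work. The closest earlier result known to us is that of Warren \cite{warren}, who identified the splitting rates for a \emph{smooth} covariance on the line. There a cluster has a single microscopic width and is cut like a Gaussian sample. His total rate is proportional to the mean range of $n$ Gaussian variables, and so grows like $\sqrt{\log n}$. With the kink (\ref{kink}), a cluster has no single width, and the rates must instead reproduce themselves from scale to scale. This is the origin of the irrational exponents and of the much slower growth (\ref{growth}).

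Hierarchies have also appeared elsewhere. The limit in (A) is a homogeneous fragmentation in the sense of Bertoin \cite{bertoin}, and the use of a logarithmic scale as a time parameter is familiar from the planar voter model \cite{cg}. A hierarchy of peak heights has been seen in simulations of lattice advection with weak diffusion \cite{lepri}. For integrate-and-fire populations with common noise, a stochastic Fokker--Planck description of the large-population limit is given in \cite{hambly}. We have not found the hierarchy (A), the recursion (\ref{rec}) or the law (\ref{growth}) in the earlier literature. The slips simulated in \cite{tt} at finite $D$ with $d=0$ lie outside the limit treated here.

To summarize, under weak common noise with a vanishing independent part, leaky integrate-and-fire oscillators form clusters within clusters on all scales between $\varepsilon$ and one cycle. The rates that build this hierarchy also determine which oscillators slip together. The slip rate of a pair vanishes only as $1/\log(1/\varepsilon)$, but in this limit $n$ oscillators slip only about $(3/\pi^2)(\log\log n)^2$ times as often as a pair when $n$ is large. We have taken the limits $D\to0$, $\varepsilon\to0$ and $n\to\infty$ in this order. Their simultaneous limits, and the speed of convergence, remain to be determined.

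\end{document}
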